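# A short proof of strong convergence for the anchored inertial Douglas–Rachford method

Claude

*Autonomous unpublished manuscript*

## Abstract

Shehu, Dong, Liu and Yao proved that an anchored inertial Douglas–Rachford method for two maximal monotone operators converges strongly whenever the sum of the operators has a zero. Their anchoring parameters vanish and are not summable, their relaxation parameters lie in a compact subset of $(0,1]$, and their inertial factors form a non-decreasing sequence in $[0,\theta]$ with $\theta<1/3$. We give a short, self-contained proof from one energy inequality. It needs no preliminary boundedness result, no case distinction on the monotonicity of the energy, and no auxiliary lemma on real sequences. It also shows that the inertial factors need not be monotone.

**Keywords** Maximal monotone operators · Douglas–Rachford splitting · Halpern iteration · Inertial terms · Strong convergence

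## 1 Introduction

Throughout, $H$ denotes a real Hilbert space. A set-valued operator $A:H\to2^H$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Ax$ and $v\in Ay$. It is *maximal monotone* if, in addition, it has no proper monotone extension. Given two maximal monotone operators $A$ and $B$, we want to solve

$$0\in Au+Bu. \tag{1}$$

We write $S$ for the set of solutions and suppose that $S\neq\emptyset$.

For fixed $\lambda>0$, let $J_A^\lambda:=(I+\lambda A)^{-1}$ and $R_A^\lambda:=2J_A^\lambda-I$, and likewise for $B$. The splitting method of Douglas and Rachford (1956), in the form given by Lions and Mercier (1979), is

$$z_{k+1}=z_k-e(z_k),\qquad e:=\tfrac12(I-R),\qquad R:=R_A^\lambda\circ R_B^\lambda. \tag{2}$$

Its iterates converge weakly to a point of $F:=\{x\in H:Rx=x\}$, and $J_B^\lambda$ maps $F$ onto $S$. Strong convergence can fail even when $B=0$ (Güler 1991).

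### 1.1 Motivations and contributions

Alvarez and Attouch (2001) added an inertial term $\theta_k(z_k-z_{k-1})$ to the proximal point algorithm. They obtained weak convergence when $0\le\theta_k\le\theta_{k+1}\le\theta<1/3$. Boţ et al. (2015) gave a weakly convergent inertial version of (2). To obtain strong convergence, Shehu et al. (2021) combined inertia with an anchor in the manner of Halpern (1967). Starting from $z_0,z_1\in H$, their method is

$$\begin{cases}y_k=\alpha_kz_0+(1-\alpha_k)z_k+\theta_k(z_k-z_{k-1}),\\ z_{k+1}=y_k-\beta_k\,e(y_k),\end{cases}\qquad k\ge1, \tag{3}$$

where

$$\alpha_k\in(0,1),\quad \alpha_k\to0,\quad \sum_{k=1}^\infty\alpha_k=\infty,\qquad 0<\beta\le\beta_k\le1,\qquad 0\le\theta_k\le\theta<\tfrac13. \tag{4}$$

Their main result (Theorem 3.6) says that, if $\{\theta_k\}$ is also non-decreasing, then $\{z_k\}$ converges strongly to the projection of $z_0$ onto $F$. Their statement writes $S$ for this set; see Remark 3.4.

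The original proof works with the quantity

$$\|z_k-z\|^2-\theta_{k-1}\|z_{k-1}-z\|^2+2\theta_k\|z_k-z_{k-1}\|^2+\alpha_k\|z_k-z_0\|^2, \tag{5}$$

where $z$ is the expected limit. Because of the negative term, one lemma is needed to show that (5) is nonnegative and another to pass from (5) to $\|z_k-z\|$. Boundedness of the iterates is proved separately, with exponential weights. The convergence argument then splits into two cases, following Maingé (2008). The proof also uses that $\{\alpha_k\}$ is non-increasing.

Several related methods have been analysed. Shehu et al. (2020) treat a strongly convergent inertial projection method for variational inequalities. Jolaoso et al. (2024) treat a strongly convergent inertial proximal point algorithm; we have not examined their proof. The shortest comparable argument that we know is that of Izuchukwu et al. (2022, Sect. 4), for an anchored forward-reflected-backward method with a constant inertial factor below $1/8$. There a lemma of Saejung and Yotkaew (2012) replaces the two cases. The energy still has a negative term, however, and nonnegativity, boundedness and convergence each need their own estimate. Energies with this negative term, together with monotone inertial factors, also appear in Maulén et al. (2022) and Qu et al. (2026).

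Our contributions are as follows.

- We replace (5) by $\|z_k-z\|^2$ plus two nonnegative terms. This energy contains none of the parameters, and it dominates the squared error by definition.
- We examine only the steps at which the energy fails to drop by more than $\varepsilon\alpha_k$. At those steps a single inequality gives boundedness, vanishing residuals and closeness to $z$.
- We obtain the theorem under (4) alone, with no monotonicity of $\{\theta_k\}$ or $\{\alpha_k\}$, for any nonexpansive $R:H\to H$ that has a fixed point.

Section 2 collects standard facts, Sect. 3 contains the proof, and Sect. 4 makes some closing comments.

## 2 Preliminaries

We use the following textbook facts (see Bauschke and Combettes 2011).

- Bounded sequences in $H$ have weakly convergent subsequences, and the norm is weakly lower semicontinuous.
- Each $u\in H$ has a unique nearest point $P_Cu$ in a nonempty closed convex set $C$.
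- If $A$ is maximal monotone, then $J_A^\lambda$ and $R_A^\lambda$ are single-valued, defined on all of $H$, and nonexpansive (that is, $1$-Lipschitz).

In particular, the map $R$ in (2) is nonexpansive. We write $[t]_+:=\max\{t,0\}$ and note the identity

$$2\langle a-b,c-d\rangle=\|a-d\|^2+\|b-c\|^2-\|a-c\|^2-\|b-d\|^2. \tag{6}$$

The next two lemmas are classical. The first contains the demiclosedness principle, and the second goes back to Lions and Mercier (1979). We include their short proofs.

**Lemma 2.1** *Let $R:H\to H$ be nonexpansive with fixed point set $F\ne\emptyset$, and put $e:=\frac12(I-R)$.*

(a) *The set $F$ is closed and convex, and*

$$\|e(x)-e(y)\|^2\le\langle e(x)-e(y),x-y\rangle\qquad\forall x,y\in H. \tag{7}$$

(b) *If $\{x_j\}$ is bounded and $e(x_j)\to0$, then $\liminf_j\|u-x_j\|\ge\|u-P_Fu\|$ for every $u\in H$.*

*Proof* (a) Substituting $R=I-2e$ into $\|Rx-Ry\|^2\le\|x-y\|^2$ gives (7). Hence every $y\in F$ satisfies $\|e(x)\|^2\le\langle e(x),x-y\rangle$ for all $x$. Conversely, these inequalities force $y\in F$, as we see by taking $x=y$. So $F$ is an intersection of closed convex sets.

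(b) Pass to a subsequence that realizes the lower limit and converges weakly to some $x$. By (7),

$$\|e(x_j)-e(x)\|^2\le\langle e(x_j)-e(x),x_j-x\rangle\to0.$$

Thus $e(x)=0$, that is, $x\in F$. Therefore $\lim_j\|u-x_j\|\ge\|u-x\|\ge\|u-P_Fu\|$. ∎

**Lemma 2.2** *If $R=R_A^\lambda\circ R_B^\lambda$, then $J_B^\lambda(F)=S$. In particular, $S\ne\emptyset$ implies $F\ne\emptyset$.*

*Proof* Here $e=J_B^\lambda-J_A^\lambda\circ(2J_B^\lambda-I)$. So the conditions $x\in F$ and $u=J_B^\lambda x$ together are equivalent to $x-u\in\lambda Bu$ and $u-x\in\lambda Au$. For a given $u$, such an $x$ exists exactly when $u\in S$. ∎

## 3 Analysis of the convergence

In this section $R:H\to H$ is any nonexpansive map with fixed point set $F\neq\emptyset$, and $e:=\frac12(I-R)$. The sequence $\{z_k\}$ comes from (3) with parameters satisfying (4), and $z:=P_Fz_0$. For $k\ge1$, put

$$d_k:=z_k-z_{k-1},\qquad p_k:=\langle d_k,z_k-z\rangle.$$

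Our energy is

$$E_k:=\|z_k-z\|^2+[p_k]_++\tfrac12\|d_k\|^2.$$

Its change in one step is controlled by

$$Q_k:=[p_k]_++\tfrac12\|d_k\|^2+\tfrac12\|d_{k+1}\|^2,\qquad s_k:=\tfrac12\big(\|z_0-z\|^2-\|z_0-z_{k+1}\|^2-\|z_k-z\|^2\big).$$

**Lemma 3.1** *For every $k\ge1$,*

$$E_{k+1}-E_k+(1-3\theta-3\alpha_k)\,Q_k\le\alpha_k\big(2s_k+[s_k]_+\big). \tag{8}$$

*Proof* The two lines of (3) combine to

$$\beta_ke(y_k)=\theta_kd_k+\alpha_k(z_0-z_k)-d_{k+1}. \tag{9}$$

From (7), $e(z)=0$ and $\beta_k\le1$, we get

$$\langle e(y_k),z_{k+1}-z\rangle=\langle e(y_k),y_k-z\rangle-\beta_k\|e(y_k)\|^2\ge0.$$

Take the inner product of (9) with $z_{k+1}-z$. Using (6) and $2\langle d_k,d_{k+1}\rangle\le\|d_k\|^2+\|d_{k+1}\|^2$, we find

$$\begin{aligned}p_{k+1}&\le\theta_k\langle d_k,z_{k+1}-z\rangle+\alpha_k\langle z_0-z_k,z_{k+1}-z\rangle\\&=\theta_k\big(p_k+\langle d_k,d_{k+1}\rangle\big)+\alpha_k\big(\tfrac12\|d_{k+1}\|^2+s_k\big)\\&\le(\theta+\alpha_k)Q_k+\alpha_ks_k.\end{aligned}$$

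Since $Q_k\ge0$, it follows that also $[p_{k+1}]_+\le(\theta+\alpha_k)Q_k+\alpha_k[s_k]_+$. Finally, the identity $\|z_{k+1}-z\|^2-\|z_k-z\|^2=2p_{k+1}-\|d_{k+1}\|^2$ gives

$$E_{k+1}-E_k+Q_k=2p_{k+1}+[p_{k+1}]_+. \tag{10}$$

Inserting the two bounds into (10) proves (8). ∎

The main theorem follows from this inequality.

**Theorem 3.2** *Let $R:H\to H$ be nonexpansive with fixed point set $F\neq\emptyset$, and assume (4). Then, for all $z_0,z_1\in H$, the iterates $z_k$ of (3) converge strongly to $z=P_Fz_0$.*

*In particular, this holds for $R=R_A^\lambda\circ R_B^\lambda$ whenever $A,B$ are maximal monotone, $\lambda>0$ and $S\neq\emptyset$. In that case $J_B^\lambda z_k$ converges strongly to the solution $J_B^\lambda z$ of (1).*

*Proof* Fix $\varepsilon>0$ and let

$$K:=\{k\ge1:\ E_{k+1}\ge E_k-\varepsilon\alpha_k\}.$$

This set is infinite, because $E_k\ge0$ and $\sum\alpha_k=\infty$. Put $\gamma:=\frac12(1-3\theta)>0$. Since $\alpha_k\to0$, inequality (8) shows that all large $k\in K$ satisfy

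$$0\le\gamma Q_k\le\alpha_k\big(\varepsilon+2s_k+[s_k]_+\big). \tag{11}$$

This has two consequences. First, $s_k\le\frac12\|z_0-z\|^2$, so $Q_k\to0$ along $K$. Hence $d_k\to0$ and $d_{k+1}\to0$ along $K$. Second, the bracket in (11) is nonnegative, which forces $2s_k\ge-\varepsilon$. In other words,

$$\|z_k-z\|^2+\|z_0-z_{k+1}\|^2\le\|z_0-z\|^2+\varepsilon\qquad\text{for all large }k\in K. \tag{12}$$

In particular, $z_k$ and $z_{k+1}$ are bounded along $K$. By (9), $y_k-z_{k+1}=\beta_ke(y_k)\to0$ along $K$. As $\beta_k\ge\beta$, Lemma 2.1(b) applies to $\{y_k\}_{k\in K}$ and gives

$$\liminf_{k\in K}\|z_0-z_{k+1}\|=\liminf_{k\in K}\|z_0-y_k\|\ge\|z_0-z\|.$$

Therefore (12) yields $\limsup_{k\in K}\|z_k-z\|^2\le\varepsilon$. Along $K$, the points $z_k$ are bounded and $d_{k+1}\to0$, so $E_{k+1}-\|z_k-z\|^2\to0$. Hence

$$\limsup_{k\in K}E_{k+1}\le\varepsilon. \tag{13}$$

The energy decreases at every step outside $K$. So, for $k\ge\min K$, we have $E_{k+1}\le E_{m(k)+1}$, where $m(k)$ is the largest element of $K$ not exceeding $k$. Since $m(k)\to\infty$, (13) gives $\limsup_{k\to\infty}E_k\le\varepsilon$. As $\varepsilon$ was arbitrary,

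$$\|z_k-z\|^2\le E_k\to0.$$

The statement about (1) follows from Lemma 2.2 and the continuity of $J_B^\lambda$. ∎

Because $R$ is arbitrary, the forward–backward result of Shehu et al. (2021, Corollary 3.7) is a special case, again without monotonicity of the parameters.

**Corollary 3.3** *Let $B$ be maximal monotone, and let $A:H\to H$ satisfy $\langle Ax-Ay,x-y\rangle\ge\kappa\|Ax-Ay\|^2$ for all $x,y\in H$. Assume that $S\ne\emptyset$, that $0<\lambda<2\kappa$, and that (4) holds with $\beta_k\le\frac12$. With $y_k$ as in (3), the iterates*

$$z_{k+1}=(1-\beta_k)y_k+\beta_kJ_B^\lambda(y_k-\lambda Ay_k)$$

*converge strongly to $P_Sz_0$.*

*Proof* We have

$$\|(I-\lambda A)x-(I-\lambda A)y\|^2\le\|x-y\|^2-\lambda(2\kappa-\lambda)\|Ax-Ay\|^2.$$

So $R:=J_B^\lambda\circ(I-\lambda A)$ is nonexpansive, and its fixed point set is $S$. The iteration reads $z_{k+1}=y_k-2\beta_ke(y_k)$, and Theorem 3.2 applies with $2\beta_k$ in place of $\beta_k$. ∎

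Two remarks place the theorem and its proof in the literature.

**Remark 3.4** Theorem 3.6 of Shehu et al. (2021) writes the limit as $P_Sz_0$. Its proof takes $z$ to be a fixed point of $R_A^\lambda\circ R_B^\lambda$ and identifies $S$ with $F$. This reading is necessary. For example, take $H=\mathbb R$, $Ax=x-1$ and $Bx=1$. The solution set of (1) is $\{0\}$, whereas $F=\{\lambda\}$, and the choice $z_0=z_1=\lambda$ gives $z_k=\lambda$ for all $k$. Theorem 3.2 is therefore the full statement of their result, with the two sets kept apart and the monotonicity assumptions removed.

**Remark 3.5** Several ingredients of the proof come from earlier work.

(a) The threshold $1/3$ and the estimate of the inertial cross term are due to Alvarez and Attouch (2001). They also use positive parts, namely those of the increments of $\|z_k-z\|^2$, in a separate summation argument. Here a positive part is built into the energy.

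(b) Going back to the last index at which a sequence fails to decrease is the device of Maingé (2008). Testing only the subsequences along which it almost fails to decrease is the idea of the lemma of Saejung and Yotkaew (2012); see Barros et al. (2026, Lemma 3.1) for a recent relative. The set $K$ is a variant of these ideas. The tolerance $\varepsilon\alpha_k$ makes $K$ infinite, so only one case arises.

(c) The difference $\|z_0-z\|^2-\|z_0-z_{k+1}\|^2$ also occurs in the boundedness proof of Izuchukwu et al. (2022, Eq. (3.11)), where the negative term is discarded. We keep it in (12), where it identifies the limit and saves a second energy estimate.

We are not aware of an earlier use of the energy $E_k$ for this problem.

## 4 Final remarks

Under (4), strong convergence of method (3) follows from the single inequality (8), applied on the index set $K$. The constant $1/3$ can be read off from (10), since the function $t\mapsto2t+[t]_+$ has largest slope $3$. The parameters need not be monotone because the energy does not contain them.

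The algorithm itself is unchanged, so we refer to Shehu et al. (2021, Sect. 4) for numerical experiments. Our argument gives no rate of convergence and makes no claim for $\theta\ge1/3$.
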